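# How small can the trimming threshold be? Minimax rates and efficient inference for weighted controlled relative vaccine efficacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted controlled effects compare vaccines among participants who could plausibly attain given immune marker levels. He and Zhang (2026) proved asymptotic normality for an estimator of such a contrast when the trimming threshold $t$ is fixed and every nuisance function is estimated at rate $o_p(n^{-1/4})$. We determine how far both requirements can be relaxed in Hölder models. Let the conditional marker density and the outcome regression have smoothness $\alpha$ and $\beta$, and let the $d$ bounded covariates have an arbitrary distribution. The marker density may vanish. For fixed $t$, uniformly efficient estimation is possible if and only if $\alpha>(d+1)/4$ and $\alpha+\beta>(d+1)/2$, whereas the $n^{-1/4}$ conditions require $\alpha,\beta>(d+1)/2$. For $t\asymp n^{-\xi}$, we find the critical value of $\xi$ for efficient inference, the critical value $\alpha/(\alpha+d+1)$ for consistency, and the exact minimax exponent for every $\xi$ below the latter. A multiscale cross-fitted estimator attains these limits.

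## 1 Introduction

### 1.1 Immune correlates; controlled effects; trimming

A controlled effects analysis asks what the risk of disease would be if both the vaccine and the post-vaccination immune marker were set by intervention (Gilbert et al., 2023). In a booster trial, some marker levels are out of reach for participants with high baseline immunity, so positivity fails.

He and Zhang (2026) address this by keeping participants whose conditional marker density exceeds a threshold $t$ under both interventions. Their approach builds on propensity score trimming (Crump et al., 2009; Yang and Ding, 2018; Branson et al., 2023). Their estimand is the smoothed trimmed weighted controlled relative vaccine efficacy (STWCRVE). Their main theorem gives a root-$n$ normal limit for a one-step estimator, with $t$ fixed and nuisance errors $o_p(n^{-1/4})$.

### 1.2 Small thresholds and rough nuisance functions

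That theorem leaves two questions open. The first is how much smoothness is needed. Write $D=d+1$. At the optimal nonparametric rates (Stone, 1982), its conditions require $\alpha,\beta>D/2$. The product condition of Branson et al. (2023), for a single trimmed mean, requires $\alpha>D/2$ and $\alpha\beta>D^2/4$.

The second is how small $t$ may be. A small threshold retains more participants, but a fixed-$t$ limit does not show its cost. Vanishing thresholds have been studied for inverse probability weighting with binary treatments (Ma and Wang, 2020). For continuous treatments, Verdinelli and Wasserman (2026) keep their truncation constants fixed and point out the difficulty of letting them vanish.

We answer both questions with matching upper and lower bounds. The closest results on smoothness concern integrals of a density (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996) and doubly robust functionals (Robins et al., 2008, 2009). For the latter, Liu et al. (2017) attain efficiency under minimal smoothness when the covariate density is bounded above and below; see also McClean et al. (2024). Aronow and Lopatto (2026) study variance estimation under such designs. STWCRVE falls outside these results. It is a nonpolynomial functional of conditional densities, its derivatives diverge as $t\to0$, and baseline markers may have atoms at the detection limit.

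Several of our tools are borrowed. The estimator combines Taylor expansions evaluated on independent subsamples (Nemirovski, 2000), separately fitted undersmoothed nuisance functions (Newey and Robins, 2018), sparse multiscale products (Smolyak, 1963), and barycentric spanners (Awerbuch and Kleinberg, 2008). The lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2016), which Zeng et al. (2024) applied to causal effects with many covariate strata.

Section 2 sets out the estimand and model. Section 3 gives the estimator and theorems, Section 4 works through examples, and Section 5 discusses limitations. Proofs are in the Supplemental Materials.

## 2 Notation and estimand

### 2.1 Weighted controlled relative vaccine efficacy

We observe $n$ independent copies of $(W,A,S,Y)\sim P$. Here $W=(B,\boldsymbol X)\in[0,1]^d$ contains the baseline marker and covariates, $A$ is the vaccine, $S\in\mathbb R$ is the peak marker, and $Y\in[0,1]$ is the endpoint.

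Fix two interventions $(a_j,s_j)$, $j=0,1$. Let $I_j=1(A=a_j)$ and $e_j(w)=P(A=a_j\mid W=w)$. In arm $a_j$, let $\pi_j(s,w)$ be the conditional density of $S$ and $r_j(s,w)$ the conditional mean of $Y$. The kernels $K_j(s)=K_{h_j}(s-s_j)$ are fixed bounded probability densities. For a weight function $\phi$, put

$$G_j(w)=\int K_j\,\phi(\pi_j/t)\,ds,\qquad H_j(w)=\int K_j\,\phi(\pi_j/t)\,r_j\,ds .$$

The STWCRVE is

$$\delta=1-\tau_1/\tau_0,\qquad \tau_j=E\{G_{1-j}(W)H_j(W)\}.$$

It has a causal interpretation under consistency and sequential ignorability. Throughout,

$$t=t_0n^{-\xi},\qquad t_0\in(0,1],\quad \xi\in[0,1).$$

The case $\xi=0$ is a fixed threshold.

### 2.2 The trimming weight and the influence function

We fix $\phi\in C^\infty(\mathbb R)$ with $\phi(0)=0$ and $|\phi^{(k)}(x)|\le C_k(1+|x|)^{-k}$ for all $k\ge0$. On $[0,\infty)$ it takes values in $[0,1]$ and is not identically zero. Then $g(x)=\phi(x)/x$ is smooth, with $|g^{(k)}(x)|\le C_k'(1+|x|)^{-k-1}$.

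**Remark 1.** He and Zhang use the weight $\Phi\{(\pi-t)/\epsilon\}$. It is positive at $\pi=0$, where the data do not determine $r_j$. Subtracting its value at zero gives a weight of our form for any fixed ratio $\epsilon/t$. Verdinelli and Wasserman (2026) also use a weight with the factorization $xg(x)$. If $t$ is fixed and $\pi_j$ is bounded below on the support of $K_j$, we can instead alter the Gaussian weight only near zero. Our upper bounds then apply to the original estimand unchanged.

Evaluating functions outside integrals at $(S,W)$, define

$$\dot G_j=\frac{I_j}{te_j}\Big[K_j\phi'(\pi_j/t)-\int K_j\phi'(\pi_j/t)\pi_j\,ds\Big],$$

$$\dot H_j=\frac{I_j}{te_j}\Big[K_j\{\phi'(\pi_j/t)r_j+g(\pi_j/t)(Y-r_j)\}-\int K_j\phi'(\pi_j/t)r_j\pi_j\,ds\Big].$$

The uncentered efficient influence function of $\tau_j$ and the efficient influence function of $\delta$ are

$$\theta_j=G_{1-j}H_j+\dot G_{1-j}H_j+G_{1-j}\dot H_j,\qquad \varphi_P=-\frac{\theta_1-(1-\delta)\theta_0}{\tau_0}.$$

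These are the expressions of He and Zhang, after correcting misprints in the residual term of their numerator and in their variance formula. The bounds on $\phi'$ and $g$ give

$$|\theta_j|\le C/t,\qquad E(|\theta_j|\mid W)\le C,\qquad E(\theta_j^2\mid W)\le C/t. \tag{1}$$

### 2.3 Regularity conditions

The Hölder norm $\|\cdot\|_\alpha$ bounds all derivatives through order $\lceil\alpha\rceil-1$, together with the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. For $\alpha,\beta>0$ and a constant $C_0$, let $\mathcal P$ consist of the laws whose nuisance functions have versions, defined for all $(s,w)\in\mathbb R^D$, satisfying:

- **(C1)** $\|e_j\|_\alpha,\ \|\pi_j\|_\alpha,\ \|r_j\|_\beta\le C_0$, with $\pi_j\ge0$.
- **(C2)** $e_j\ge1/C_0$ and $\tau_0\ge1/C_0$.
- **(C3)** $\pi_j(x')\le C_0\{t+\pi_j(x)\}$ whenever $|x-x'|\le t^{1/\alpha}$.

The law of $W$ is unrestricted, and $\pi_j$ may vanish.

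Up to the value of its constant, (C3) follows from (C1) if $t$ is fixed or $\alpha\le2$. For the second claim, use nonnegativity and $\pi_j(x+v)+\pi_j(x-v)\le2\pi_j(x)+C|v|^\alpha$. Otherwise (C3) is a flatness condition near zeros, related to that of Ray and Schmidt-Hieber (2017).

Identical interventions give $\delta\equiv0$, so lower bounds need a further condition. We use the following one for lower bounds only.

- **(C4)** $K_1$ is continuous and positive on some open interval, and either $a_0\ne a_1$ or $K_0=0$ on that interval. The constant $C_0$ is sufficiently large.

By (1), $V_P=\operatorname{Var}_P(\varphi_P)\le C/t$. This order is attained by the baseline law in Section S1.3. We therefore call an estimator $T_n$ **uniformly efficient** if

$$\sup_{P\in\mathcal P}P\big(\sqrt{nt}\,|T_n-\delta-\mathbb P_n\varphi_P|>x\big)\to0\quad\text{for all }x>0.$$

For fixed $t$, this is the usual efficient expansion, required uniformly over the model.

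## 3 Estimation and inference

Constants never depend on $n$ or $P$. We write $x\lesssim y$ if $x\le C(\log n)^Cy$ for all large $n$. Set

$$\gamma=\min(\alpha,\beta),\qquad \ell=\lceil\alpha\rceil,\qquad M=\lceil2+D/\gamma\rceil,\qquad n_t=t^{-1-D/\alpha}.$$

Local polynomial regression can be unstable under an arbitrary covariate law. Proposition 1 supplies stable weights for at least half of any set of participants.

**Proposition 1.** *Let $n$ be large, let $w_1,\dots,w_N\in[0,1]^d$ with $N\le n$, and take at most $2\log n$ bandwidths in $[N^{-1/d},(\log n)^{-3}]$. There are a partition of the indices into $M+2$ folds and a set $\mathcal I$ of at least $N/2$ indices with the following property. For each bandwidth $b$ and each fold, there are weights $\omega_{ii'}$, with $i\in\mathcal I$ and $i'$ in that fold, such that*

1. *$\sum_{i'}\omega_{ii'}p(w_{i'})=p(w_i)$ for every polynomial $p$ of degree at most $\ell$;*
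2. *$\omega_{ii'}=0$ unless $|w_i-w_{i'}|\le Cb(\log n)^2$;*
3. *$|\omega_{ii'}|\le(Nb^d)^{-1}$, $\ \sum_{i'}|\omega_{ii'}|\le C$, and $\sum_i|\omega_{ii'}|\le C\log n$.*

We describe the estimator of $\tau_1$; exchanging the indices gives that of $\tau_0$. Let $z=(z_0,z_1)$ and $\nu(dz)=K_0(z_0)K_1(z_1)\,dz$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu;\mathbb R^5)$. At $w=W_i$, define

$$\eta_i(z)=\big(e_0,\ e_1,\ e_0\pi_0(z_0),\ e_1\pi_1(z_1),\ e_1\pi_1(z_1)r_1(z_1)\big).$$

Take $\chi\in C_c^\infty(0,\infty)$ equal to one near $[1/C_0,1]$, and let

$$F(x)=\chi(x_1)\chi(x_2)\,\phi\Big(\frac{x_3}{tx_1}\Big)\,g\Big(\frac{x_4}{tx_2}\Big)\frac{x_5}{tx_2}.$$

Observation $i$ gives a conditionally unbiased estimate of $\langle f,\eta_i\rangle$:

$$\begin{aligned}\Lambda_i(f)={}&\int(I_{0i}f_1+I_{1i}f_2)\,d\nu+I_{0i}K_0(S_i)\int f_3(S_i,z_1)K_1(z_1)\,dz_1\\&+I_{1i}K_1(S_i)\int(f_4+Y_if_5)(z_0,S_i)K_0(z_0)\,dz_0 .\end{aligned}$$

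Differentiating $F$ and using $\phi'(x)=g(x)+xg'(x)$ gives

$$\theta_{1i}=\int F(\eta_i)\,d\nu+\Lambda_i\{\nabla F(\eta_i)\}-\langle\nabla F(\eta_i),\eta_i\rangle. \tag{2}$$

The estimator proceeds in rounds. In a round with $N$ remaining participants, put

$$\mathsf a_b=b^\alpha/t,\qquad \mathsf c_b=\max(\mathsf a_b,b^\gamma),\qquad \mathsf v_b=(Ntb^D)^{-1}.$$

These measure the relative bias of the density estimates, the relative bias of the outcome coordinate, and the relative variance.

**Step I (folds and bandwidths).** Let $b_0$ solve $\mathsf c_b^2=\mathsf v_b$, and set $\varepsilon_N=\mathsf c_{b_0}$. Let $b_j=2^{-j}b_0$, and let $J$ be the last index with $b_J\ge N^{-1/d}$. Apply Proposition 1 to the remaining covariates and to $b_0,\dots,b_J$, resolving all choices by a fixed ordering.

**Step II (nuisance estimation).** Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\ell$. With $\mathcal K_b=b^{-1}\mathcal K(\cdot/b)$, define

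$$Z^b(z)=\big(I_0,\ I_1,\ I_0\mathcal K_b(S-z_0),\ I_1\mathcal K_b(S-z_1),\ I_1Y\mathcal K_b(S-z_1)\big).$$

For $i\in\mathcal I$, number the other folds $1,\dots,M+1$ cyclically from the fold containing $i$. For $1\le k\le M$ and $0\le j\le J$, let $U_{ikj}=\sum_{i'}\omega_{ii'}Z_{i'}^{b_j}$, using fold $k$ and bandwidth $b_j$. The pilot estimate $\hat\eta_i$ is the same sum for fold $M+1$ and bandwidth $b_0$.

Set $U_{ik,-1}=\hat\eta_i$. Let $U_{ik,J+1}$ stand for observation $i$ itself, in the sense that $\langle f,U_{ik,J+1}\rangle=\Lambda_i(f)$. Put $\Delta_{ikj}=U_{ikj}-U_{ik,j-1}$.

**Step III (multiscale correction).** For $\mathbf j\in\{0,\dots,J+1\}^m$, let $l$ be its number of nonzero entries. If $l\le1$, retain $\mathbf j$. If $l\ge2$, let $\bar b$ be the geometric mean of the bandwidths of the nonzero entries, omitting one smallest bandwidth. In that case retain $\mathbf j$ when at most one entry equals $J+1$ and

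$$(Nt)^{-1/2}\mathsf v_{\bar b}^{(l-1)/2}\le\mathsf a_{\bar b}^{\,l-1}\mathsf c_{\bar b}. \tag{3}$$

For $i\in\mathcal I$, set

$$\hat\theta_{1i}=\int F(\hat\eta_i)\,d\nu+\sum_{m=1}^M\frac1{m!}\sum_{\mathbf j\text{ retained}}\int\nabla^mF(\hat\eta_i)[\Delta_{i1j_1},\dots,\Delta_{imj_m}]\,d\nu. \tag{4}$$

Each term is well defined because observation $i$ enters at most once, and linearly.

**Step IV (repetition).** Remove $\mathcal I$. Rounds are run as long as $N>n_t(\log n)^{3(2\alpha+D)}$. Set $\hat\theta_{ji}=0$ for the participants left over. Finally, let

$$\hat\tau_j=\frac1n\sum_i\hat\theta_{ji},\qquad \hat\tau_0^+=\max\{\hat\tau_0,1/(2C_0)\},\qquad \hat\delta=1-\hat\tau_1/\hat\tau_0^+ .$$

For variance estimation, let $\tilde\theta_{ji}$ be $\hat\theta_{ji}$ without its terms of order $m\ge2$. Let $\hat V$ be the sample mean of $\{\tilde\theta_{1i}-(1-\hat\delta)\tilde\theta_{0i}\}^2/(\hat\tau_0^+)^2$.

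Rule (3) keeps a term when its noise bound is below the bound on the bias it removes. The cost at order $m$ is therefore

$$R_m(N)=\sup_{b>0}\min\big\{\mathsf a_b^{m-1}\mathsf c_b,\ (Nt)^{-1/2}\mathsf v_b^{(m-1)/2}\big\}.$$

**Proposition 2.** *Let $\xi<\xi_{\rm con}:=\alpha/(\alpha+D)$. Uniformly over $\mathcal P$,*

$$E|\hat\tau_j-\mathbb P_n\theta_j|\lesssim\frac{n_t}n+\mathsf a_{n^{-1/d}}\,\mathsf c_{n^{-1/d}}+\sum_{m=2}^MR_m(n)+\frac{\varepsilon_n}{\sqrt{nt}}, \tag{5}$$

$$\frac tn\sum_iE(\tilde\theta_{ji}-\theta_{ji})^2\lesssim\frac{n_t}n+\varepsilon_n^2, \tag{6}$$

*where $\varepsilon_n\le(n_t/n)^{\gamma/(2\gamma+D)}$.*

To express the rate as a power of $n$, define

$$\kappa_m(\sigma,k)=\frac{m\sigma(1-\xi)-k(m-1)D\xi}{2\sigma+(m-1)D}$$

and

$$\begin{aligned}\kappa=\min\Big\{&\frac{1-\xi}2,\quad 1-\frac{\xi}{\xi_{\rm con}},\quad \frac{2\alpha}d-2\xi,\quad \frac{\alpha+\gamma}d-\xi,\\&\min_{m\ge2}\kappa_m(m\alpha,m),\quad \min_{m\ge2}\kappa_m\big((m-1)\alpha+\gamma,\,m-1\big)\Big\}.\end{aligned} \tag{7}$$

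**Theorem 1 (minimax exponent).**

*(a) If $\xi<\xi_{\rm con}$, then $\kappa>0$ and $\sup_{\mathcal P}E|\hat\delta-\delta|\lesssim n^{-\kappa}$.*

*(b) If also (C4) holds, then for every $\iota>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P}P(|T_n-\delta|>n^{-\kappa-\iota})>0.$$

*Hence the minimax absolute error is $n^{-\kappa+o(1)}$.*

*(c) If $\xi>\xi_{\rm con}$ and (C4) holds, no estimator is uniformly consistent over $\mathcal P$.*

The boundary for efficient inference is

$$\xi_{\rm eff}=\frac{\zeta}{1+\zeta},\qquad \zeta=\min\Big\{\frac\alpha D-\frac14,\ \ \frac{\alpha+\gamma}D-\frac12,\ \ \frac\alpha{2D}\Big\}.$$

**Theorem 2 (efficient inference).**

*(a) If $\xi<\xi_{\rm eff}$, then $\hat\delta$ is uniformly efficient. Moreover, for some $\iota>0$,*

$$\sqrt{n/\hat V}\,(\hat\delta-\delta)\overset{d}{\longrightarrow}N(0,1)$$

*uniformly over $\{P\in\mathcal P:tV_P\ge n^{-\iota}\}$. Wald intervals have asymptotically exact coverage on this set.*

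*(b) Under (C4), no estimator is uniformly efficient if $\xi>\xi_{\rm eff}$, or if $\xi=\xi_{\rm eff}=0$.*

*In particular, for fixed $t$ and under (C4), a uniformly efficient estimator exists if and only if*

$$\alpha>\frac{d+1}4\qquad\text{and}\qquad\alpha+\beta>\frac{d+1}2 .$$

## 4 Examples

### 4.1 A fixed threshold

For $\xi=0$, both values of $\sigma$ in (7) are at least $m(\alpha+\gamma)/2$. The minimum over $m$ is then attained at $m=2$, and

$$\kappa=\min\Big\{\frac12,\ \frac{2(\alpha+\gamma)}{2(\alpha+\gamma)+d+1},\ \frac{\alpha+\gamma}d\Big\}.$$

The regimes change at $\alpha+\gamma=(d\pm1)/2$. When $\alpha=\beta$, efficiency needs half the smoothness required by the $n^{-1/4}$ conditions. No smoothness of the outcome regression compensates for $\alpha\le D/4$.

### 4.2 A one-sided boost

He and Zhang motivate trimming with $S=B+\mathrm{Gamma}(2,1)$. This conditional density is Lipschitz and vanishes for $s<B$. With bounded $B$ and a Lipschitz outcome regression, it belongs to our model with $d=\alpha=\beta=1$.

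Over that class the $o_p(n^{-1/4})$ conditions cannot be guaranteed, even for fixed $t$. Our results give efficient inference for every $\xi<1/5$ and consistency for every $\xi<1/3$. Neither exponent can be increased.

### 4.3 Higher-order terms

The terms with $m>2$ cannot be removed from (7). For $d=1$, $\alpha=\beta=1/10$ and $\xi=1/25$, the exponent is $48/575$, attained only at $m=3$. The quadratic term alone would give $7/75$.

## 5 Discussion

The trimming threshold affects more than the variance. As $\xi$ passes $\xi_{\rm eff}$, the efficient influence function stops describing the best attainable worst-case error. As it passes $\xi_{\rm con}$, uniform consistency is lost.

The results have limits. Theorem 1 leaves subpolynomial factors undetermined. We do not settle efficiency at $\xi=\xi_{\rm eff}>0$ or consistency at $\xi=\xi_{\rm con}$. The bandwidths $h_j$ and the ratio $\epsilon/t$ are fixed, the endpoint is bounded, and the target is the STWCRVE at the threshold used.

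The gain over one-step estimation relies on Hölder structure, whereas He and Zhang allow any nuisance estimator with the required rate. Our estimator uses $\alpha$ and $\beta$ and has large constants. It establishes what is attainable, and we have not evaluated it in finite samples.

# Supplemental Materials

## S1 Proofs

### S1.1 Proof of Proposition 1

Represent each point by its vector of the $L=\binom{d+\ell}{d}$ monomials of degree at most $\ell$. From any finite nonempty collection of these vectors, choose a basis of their span with maximal volume. By Cramer's rule, every vector in the collection is a combination of that basis with coefficients in $[-1,1]$.

Let $T=\lceil C_1\log n\rceil$ and $R=C_2(\log n)^2$. For a bandwidth $b$, set $k_b=\lceil Nb^d\rceil\le2Nb^d$. Since $Rb\le1$ for large $n$, we can partition $[0,1]^d$ into $\lfloor1/(Rb)\rfloor^d$ cubes of side at most $2Rb$.

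Within each cube, repeatedly remove a maximal-volume basis. This produces successive layers of at most $L$ points. Every point is a combination, with coefficients in $[-1,1]$, of any earlier layer of its cube. Call a point *shallow* if it lies in the first $Tk_b$ layers. For each $b$, there are at most $LTk_b(Rb)^{-d}\le2LTN/R$ shallow points.

Assign points to folds independently and uniformly. A layer lies wholly in a given fold with probability at least $\rho=(M+2)^{-L}$, independently across layers. Consider the $Tk_b$ layers immediately preceding a point that is not shallow. If $T\rho\ge2$, Chebyshev's inequality shows that fewer than $k_b$ of them lie wholly in a given fold with probability at most $4/(T\rho)$.

Choose $C_1$ so that the sum of these probabilities over folds and bandwidths is at most $1/4$. Then choose $C_2$ so that at most $N/4$ points are shallow for some bandwidth. The expected number of points failing either requirement is at most $N/2$. Fix an assignment with at most $N/2$ failures, and let $\mathcal I$ be the remaining points.

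For $i\in\mathcal I$, average its representations in $k_b$ of those preceding layers that lie in the required fold. Properties 1 and 2 follow. Each weight is at most $1/k_b$ in absolute value, and each absolute row sum is at most $L$. A point is used only by points in the next $Tk_b$ layers, so each absolute column sum is at most $LT$. ∎

### S1.2 Proof of Proposition 2

Condition on all covariates. The rounds, folds and weights are then fixed, and the observations remain independent. Fix a round and consider the participants of $\mathcal I$ in one fold.

Solving for $b_0$ gives

$$b_0\le t^{1/\alpha}(n_t/N)^{1/(2\alpha+D)},\qquad \varepsilon_N=\max\big\{(n_t/N)^{\alpha/(2\alpha+D)},\ (Nt)^{-\gamma/(2\gamma+D)}\big\}.$$

Hence $\varepsilon_N\le(n_t/N)^{\gamma/(2\gamma+D)}\le1$ and $\varepsilon_N^M\le n_t/N$. Since $\mathsf v_{b_0}\le1$, we have $b_0\ge N^{-1/d}$. The stopping rule gives $b_0\le t^{1/\alpha}(\log n)^{-3}$. Thus Proposition 1 applies, and every smoother uses only points within distance $t^{1/\alpha}$ of its target, as (C3) requires. Also,

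$$\mathsf a_b\le\mathsf c_b\le\min(1,\mathsf v_b^{1/2})\qquad(b\le b_0). \tag{S1}$$

We measure errors on a local scale. Put $p_j=t+\pi_j(z_j,W_i)$ and

$$\Sigma_i(z)=\operatorname{diag}\big(1,\,1,\,\sqrt{tp_0},\,\sqrt{tp_1},\,p_1\big).$$

**Lemma S1.** *The function $\tilde F(y)=F(\eta_i+\Sigma_iy)$ is affine in $y_5$. For $k\le M+1$, it satisfies $|\nabla^k\tilde F(y)|\le C(1+|y|)^{2k+3}$, uniformly in $i$, $z$ and $t$.*

*Proof.* Write $F=F_0(x_1,x_3)F_1(x_2,x_4)x_5$. The bounds on $\phi$ and $g$ give

$$|\partial_1^k\partial_3^lF_0|\le C(t+|x_3|)^{-l},\qquad|\partial_2^k\partial_4^lF_1|\le C(t+|x_4|)^{-l-1}.$$

At $x=\eta_i+\Sigma_iy$, (C2) gives $p_j\le C_0(t+|x_{3+j}|+\sqrt{tp_j}\,|y|)$. The arithmetic–geometric mean inequality then yields

$$p_j/(t+|x_{3+j}|)\le C(1+|y|)^2.$$

Finally, $\sqrt{tp_j}\le p_j$ and $|x_5|\le p_1(1+|y|)$. The chain rule completes the proof. ∎

**Lemma S2.** *Let $U_i=\sum_{i'}\omega_{ii'}Z_{i'}^b$ for a fixed fold and $b\in\{b_0,\dots,b_J\}$. The following hold uniformly in $i$ and $z$.*

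*(i) The first four coordinates of $\Sigma_i^{-1}(EU_i-\eta_i)$ are $\lesssim\mathsf a_b$ in absolute value, and the fifth is $\lesssim\mathsf c_b$.*

*(ii) $E|\Sigma_i^{-1}(U_i-EU_i)|^2\lesssim\mathsf v_b$. The pilot error $\hat y_i=\Sigma_i^{-1}(\hat\eta_i-\eta_i)$ satisfies $E|\hat y_i|^k\lesssim\varepsilon_N^k$ for every fixed $k\ge1$.*

*(iii) For nonrandom $f_i$, both $\sum_i\langle\Sigma_i^{-1}f_i,U_i\rangle$ and $\sum_i\Lambda_i(\Sigma_i^{-1}f_i)$ have variance $\lesssim t^{-1}\sum_i\|f_i\|^2$.*

*Proof.* (i) The combined smoother in $(s,w)$ reproduces polynomials of degree $\ell$. It has bounded total variation and radius $\lesssim b$. Its bias on a function of bounded $\|\cdot\|_\alpha$ norm is therefore $\lesssim b^\alpha$. All diagonal entries of $\Sigma_i$ are at least $t$, which settles the first four coordinates.

For the fifth, let $r^\circ$ be the Taylor polynomial of $r_1$ of degree $\lceil\gamma\rceil-1$ at the target. The function $e_1\pi_1r^\circ$ contributes bias $\lesssim b^\alpha$. By (C3), $|e_1\pi_1(r_1-r^\circ)|\lesssim p_1b^\gamma$ on the support of the smoother. Divide by $p_1$.

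(ii) By (C3), a kernel coordinate of $Z_{i'}^b$ has second moment at most $Cp_j/b$ when $\omega_{ii'}\ne0$. Its squared normalizer is at least $tp_j$, and $\sum_{i'}\omega_{ii'}^2\le C/(Nb^d)$. This gives the variance bound; the first two coordinates are bounded and satisfy it too. At $b_0$, each normalized summand is bounded by $C\mathsf v_{b_0}=C\varepsilon_N^2$. Rosenthal's inequality and (i) give the higher moments.

(iii) We first show that, when $\omega_{ii'}\ne0$,

$$E\langle\Sigma_i^{-1}f,Z_{i'}^b\rangle^2\le Ct^{-1}\|f\|^2 .$$

For coordinate $k=4$ or $5$, Cauchy–Schwarz bounds its contribution by

$$C\iint|\mathcal K_b(s-z_1)|\,K_1(z_1)\,f_k(z)^2\,\frac{\pi_1(s,W_{i'})}{tp_1}\,ds\,\nu(dz).$$

This is at most $Ct^{-1}\|f\|^2$ by (C3) and boundedness of $K_1$. Coordinate 3 is symmetric, and coordinates 1 and 2 are immediate. The same argument without the convolution bounds $E\Lambda_i(\Sigma_i^{-1}f)^2$, which proves the claim for $\Lambda_i$.

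For $U_i$, independence and Cauchy–Schwarz bound the variance by

$$Ct^{-1}\sum_{i'}\Big(\sum_i|\omega_{ii'}|\Big)\sum_i|\omega_{ii'}|\,\|f_i\|^2 .$$

Now apply property 3 of Proposition 1. ∎

Let $\bar\Delta_{ikj}$ be the mean of $\Delta_{ikj}$ given the pilot fold, where $U_{ik,J+1}$ has mean $\eta_i$. Then

$$\sum_{j=0}^{J+1}\bar\Delta_{ikj}=\eta_i-\hat\eta_i .$$

If (4) included every multi-index and used $\bar\Delta$ in place of $\Delta$, it would be the integrated Taylor polynomial of $F(\eta_i)$ about $\hat\eta_i$. Comparing with (2), we can therefore split $\sum_i(\hat\theta_{1i}-\theta_{1i})$ into four parts. Below, all increments are multiplied by $\Sigma_i^{-1}$, and derivatives are those of $\tilde F$ at $\hat y_i$.

*Taylor remainder.* By the two lemmas, its expected absolute value is $\lesssim N\varepsilon_N^{M+1}\le n_t$.

*First-order noise.* All indices with $m=1$ are retained, and their increments telescope. The remaining error is

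$$\sum_i\{\Lambda_i(\Sigma_i^{-1}f_i)-\langle\Sigma_i^{-1}f_i,\eta_i\rangle\},\qquad f_i=\nabla\tilde F(\hat y_i)-\nabla\tilde F(0).$$

Conditioning on the pilot and applying Lemma S2(iii), its root mean square is $\lesssim\sqrt{N/t}\,\varepsilon_N$.

*Omitted terms.* Relabel the factors so that $j_1\ge\dots\ge j_m$, with $l\ge2$ nonzero entries. For $j\ge1$, $\bar\Delta_{ikj}$ is a difference of biases and obeys the bounds of Lemma S2(i) at $b_j$. Factors with $j=0$, and the derivatives of $\tilde F$, have all fixed moments $\lesssim1$.

At most one factor contributes its fifth coordinate, because $\tilde F$ is affine in that coordinate. Since $\mathsf c_b/\mathsf a_b$ is nonincreasing in $b$, the expected absolute value of one participant's term is

$$\lesssim\mathsf c_{b_{j_1}}\prod_{k=2}^l\mathsf a_{b_{j_k}}\le\mathsf c_{\bar b}\,\mathsf a_{\bar b}^{\,l-1}.$$

If (3) fails, this is at most $R_l(N)$. If two entries equal $J+1$, the first product is at most $\mathsf a_{N^{-1/d}}\mathsf c_{N^{-1/d}}$.

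*Noise in retained terms with $m\ge2$.* With the same ordering, telescope the difference between the product of increments and the product of their means. Suppressing $i$ and the levels, the $k$th summand has arguments

$$[\bar\Delta_1,\dots,\bar\Delta_{k-1},\ \Delta_k-\bar\Delta_k,\ \Delta_{k+1},\dots,\Delta_m].$$

The centered factor is independent of the pilot and of all other arguments. Indeed, the factors use different folds, and only $\Delta_1$ can involve observation $i$. Apply Lemma S2(iii) conditionally to the at most two centered terms making up that factor.

Given the pilot, the other factors are independent. A factor at level $j$ has conditional second moment $\lesssim\mathsf v_{b_j}+|\hat y_i|^21(j=0)$. When $k>1$, the first argument is a mean, with moment norms

$$\lesssim\mathsf c_{b_{j_1}}\le\mathsf c_{b_{j_k}}\le\mathsf v_{b_{j_k}}^{1/2}$$

by (S1). Using Lemma S1 and Hölder's inequality over the pilot, the sum over $i$ has root mean square

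$$\lesssim\sqrt{N/t}\,\prod_{k=2}^m\mathsf v_{b_{j_k}}^{1/2}.$$

For $l\le1$, this is at most $\sqrt{N/t}\,\varepsilon_N$. For $l\ge2$, it is at most $N(Nt)^{-1/2}\mathsf v_{\bar b}^{(l-1)/2}$, which is at most $NR_l(N)$ by (3).

*Summation.* The number of multi-indices and folds is $\lesssim1$. The expected absolute error of a round is therefore

$$\lesssim n_t+N\mathsf a_{N^{-1/d}}\mathsf c_{N^{-1/d}}+N\sum_{m=2}^MR_m(N)+\sqrt{N/t}\,\varepsilon_N. \tag{S2}$$

Equating the two entries in the definition of $R_m$ shows that $R_m(N)$ is the larger of the two values

$$\big\{(Nt)^{-m\sigma}\,t^{-k(m-1)D}\big\}^{1/\{2\sigma+(m-1)D\}},\qquad(\sigma,k)=(m\alpha,m)\ \text{ or }\ ((m-1)\alpha+\gamma,\,m-1). \tag{S3}$$

Thus each term of (S2) is a maximum of power functions of $N$, and is largest on $[n_t,n]$ at an endpoint. At $N=n_t$, the bandwidth $b=t^{1/\alpha}\ge N^{-1/d}$ has $\mathsf a_b=\mathsf c_b=\mathsf v_b=1$, and $Nt\ge1$. Each term is then at most $n_t$.

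There are $O(\log n)$ rounds. By (1), the leftover participants contribute $\lesssim n_t$. This proves (5).

For (6), the first-order expansion and the two lemmas give $tE(\tilde\theta_{1i}-\theta_{1i})^2\lesssim\varepsilon_N^2$ in a round of size $N$. For leftover participants, (1) bounds this quantity by $C$. Apply the same endpoint argument to $N\varepsilon_N^2$. ∎

### S1.3 Proof of Theorem 1

**Upper bound.** By (C2), $|\hat\delta-\delta|\le C\sum_j|\hat\tau_j-\tau_j|$. By (1), $E|\mathbb P_n\theta_j-\tau_j|\le C(nt)^{-1/2}$. Combining these with (5) and (S3) gives the bound in (a). Since $k\alpha\le\sigma$ and $\xi D<\alpha(1-\xi)$, all entries of (7) are positive, and both sequences $\kappa_m$ tend to infinity. Hence $\kappa>0$.

**Reduction for the lower bounds.** Suppose two priors on $\mathcal P$ give data laws at total variation distance at most $1/2$. Suppose also that, with prior probability tending to one, they place the target in two half-lines separated by more than $2x$. Any estimator defines a test between the priors. It therefore errs by more than $x$ with probability at least $1/4-o(1)$ at some law.

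We may use a Poisson sample size with mean at least $2n$, because such a sample contains $n$ observations with probability tending to one.

**A baseline law.** The function $\phi$ is bounded and nonconstant on $[0,\infty)$, so it is not a polynomial on some interval $[0,u_0]$. Neither is $g$. Fix $u_1>0$ with $\phi(u_1)>0$.

Choose three short disjoint closed intervals $I,I',I''$. The first two lie in the interval of (C4), and the third has positive $K_0$ mass. For $u\in(0,u_0)$, let

$$\pi^*=t\chi_0+c_t\chi_1^\ell .$$

Here $\chi_0,\chi_1\ge0$ are smooth and compactly supported. The function $\chi_0$ equals $u$ on $I$ and $u_1$ on $I'\cup I''$, and has integral at most one. The nonzero function $\chi_1$ vanishes on all three intervals, and $c_t$ makes $\pi^*$ a density. Choose a smooth $r^*(s)\in[1/4,1/2]$, constant outside a compact set, that equals $1/2$ on $I$ and $1/4$ on $I'$.

Let $A$ be uniform on $\{a_0,a_1\}$ and independent of $W$, let $Y$ be binary, and use $(\pi^*,r^*)$ in each arm. Conditions (C1) and (C2) hold uniformly in $u$ and $t$. So does (C3), because $\chi_1$ is Lipschitz and $\ell\ge\alpha$.

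Adding $c(nt)^{-1/2}$ times a fixed nonnegative smooth bump on $I$ to $r_1$ changes $\delta$ by order $(nt)^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$. This proves the lower bound of order $(nt)^{-1/2}$.

**Perturbations.** Fix $m\ge2$. We use two constructions:

- In the *density construction*, $(k,k')=(m,0)$ and $u$ satisfies $\phi^{(m)}(u)\ne0$.
- In the *mixed construction*, $(k,k')=(m-1,1)$ and $u$ satisfies $g^{(m-1)}(u)\ne0$.

The mixed construction is needed only when $\beta<\alpha$, since otherwise $\mathsf c_b=\mathsf a_b$.

Let $b\le t^{1/\alpha}$ tend to zero, with $1/b$ an integer. Rounding $b$ down to such a value affects only constants. Divide $[0,1]^d$ into $b^{-d}$ cubes and $I$ into $1/b$ equal intervals. Call their products *cells*.

Take $\psi_1\in C_c^\infty(0,1)$ with $\int\psi_1=0$ and $\int\psi_1^m\ne0$. A positive bump followed by a negative copy of twice the height and half the width has these properties. Let $\psi$ be its product with a nonzero nonnegative bump in $C_c^\infty((0,1)^d)$, rescaled to each cell. In a cell with coefficients $(\lambda,\lambda')$, set

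$$\pi_1=t(u+c_1\mathsf a_b\lambda\psi),\qquad r_1=\frac12+\frac{c_1b^\beta\lambda'\psi}{u+c_1\mathsf a_b\lambda\psi}.$$

For $0\le\lambda,\lambda'\le m$, the derivatives of order $l$ of the two perturbations are $O(c_1b^{\alpha-l})$ and $O(c_1b^{\beta-l})$. The density changes by $O(c_1t)$ and still integrates to one. For small $c_1$, depending on $m$, these laws lie in $\mathcal P$ with $C_0$ independent of $m$.

Give each cube $x$ a label $\vartheta_x\in\{0,1\}$. Independently in each of its cells, draw $(\lambda,\lambda')$ from $\mathrm{Bin}(k,1/2)\otimes\mathrm{Bin}(k',1/2)$ conditioned on $\lambda+\lambda'\equiv\vartheta_x\pmod2$. Writing $\mathsf D_1,\mathsf D_2$ for forward differences, we have for every $f$

$$E_{\vartheta=0}f-E_{\vartheta=1}f=(-1)^m2^{1-m}\,\mathsf D_1^k\mathsf D_2^{k'}f(0,0). \tag{S4}$$

In particular, moments of total degree less than $m$ agree. Put $\Gamma=c_1^m\mathsf a_b^kb^{\beta k'}$.

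**Separation.** Spread covariate mass $q_x$ uniformly on cube $x$. Put any remaining mass at $w=0$, where the perturbations vanish. In each application, $\sum_xq_x$ is nonrandom and common to the two priors.

By (C4), $G_0$ and $H_0$ are unperturbed constants. Thus

$$\delta=1-\frac{G_0}{H_0}\Big(\frac12+\frac{\mathsf H-c_*}{\mathsf G}\Big),$$

where

$$\mathsf G=EG_1(W),\qquad \mathsf H=E\int_IK_1\,g(u+c_1\mathsf a_b\lambda\psi)\,c_1b^\beta\lambda'\psi\,ds,\qquad c_*=\int K_1\phi(\pi^*/t)(\tfrac12-r^*)\,ds .$$

The quantities $G_0/H_0$, $\mathsf G$ and $c_*$ are bounded above and away from zero.

Given the masses and labels, the prior means of $\mathsf G$ and $\mathsf H$ are affine in $\bar\vartheta=\sum_xq_x\vartheta_x$. In the density construction $\mathsf H=0$. By (S4) and a Riemann sum, the slope for $\mathsf G$ is

$$\pm2^{1-m}\Gamma\Big\{\phi^{(m)}(u)\int_IK_1\int\psi^m+O(c_1)+o(1)\Big\},$$

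where $\int\psi^m$ refers to the bump before rescaling. In the mixed construction, the slope for $\mathsf G$ is zero. The slope for $\mathsf H$ is the displayed expression with $g^{(m-1)}(u)$ in place of $\phi^{(m)}(u)$.

For small $c_1$, therefore, the value of $\delta$ at these means is monotone in $\bar\vartheta$, with slope of exact order $\Gamma$. The cells contribute independent perturbations of size $O(q_xb\,\mathsf c_b)$. The deviation of $\delta$ from that value is thus

$$O_p\Big\{\mathsf c_b\Big(b\sum_xq_x^2\Big)^{1/2}\Big\}. \tag{S5}$$

**Testing with equal masses.** Let $q_x=Nb^d/n$, where $N\le n$ and $Ntb^D=O(1)$. Compare all labels zero with all labels one, using a Poisson sample of mean $2n$.

The observations of arm $a_1$ in different cells are independent, and all other observations have a common law. Since $\int\psi_1=0$, the count in a cell is Poisson with the same mean $\mu=O(Ntb^D)$ under every perturbation. One observation has likelihood ratio

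$$1+c_1\psi\{\mathsf a_b\lambda+2b^\beta\lambda'(2Y-1)\}/u\in[1/2,3/2]$$

relative to the baseline.

Given $l$ observations in a cell, the mixture likelihood ratios $L_0,L_1$ are at least $2^{-l}$. Apply (S4) to the product of the individual ratios, a polynomial of degree at most $l$ in $(\lambda,\lambda')$. Bounding the finite difference by the corresponding derivative gives

$$|L_1-L_0|\le C^l\,\Gamma\,1(l\ge m).$$

The chi-square divergence for one cell is therefore at most $C\Gamma^2\mu^m$. Summing over cells,

$$\mathrm{KL}\le C\Gamma^2b^{-D}(Ntb^D)^m, \tag{S6}$$

with $C$ independent of $c_1$.

**The terms $R_m(n)$.** Suppose $\xi<\xi_{\rm con}$. Take $N=n$, let $b$ attain $R_m(n)$, and use the construction corresponding to the larger entry of $\mathsf c_b$. Then

$$\Gamma\asymp c_1^mR_m(n),\qquad R_m(n)\asymp b^{D/2}\mathsf v_b^{m/2}.$$

If $\mathsf v_b\to0$, the bound $(nt)^{-1/2}$ already dominates $R_m(n)$. Otherwise $\mathsf v_b$, which is of the order of a power of $n$, is bounded below. Then $b=O\{(nt)^{-1/D}\}=o(t^{1/\alpha})$ and $\mathsf c_b\to0$.

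It follows that (S5) is $o_p(\Gamma)$ and (S6) is $O(c_1^{2m})$. Pinsker's inequality gives a lower bound of order $R_m(n)$.

**The term $n_t/n$.** This term matters only when $\xi>0$. Use the density construction with

$$b\asymp t^{1/\alpha},\qquad N=\min(n,\,n_tb^{D/m}).$$

Then $\Gamma\asymp c_1^m$, (S6) is $O(c_1^{2m})$, and (S5) is $o_p(N/n)$. The separation is of order $N/n$. For every fixed $m$, we obtain a lower bound of order

$$\min\big\{1,\ n^{-1}t^{-1-(1-1/m)D/\alpha}\big\}. \tag{S7}$$

Taking $m$ large gives the second entry of (7), up to any $\iota>0$. When $\xi>\xi_{\rm con}$, it gives a constant lower bound and proves (c).

**The term $\mathsf a_{n^{-1/d}}\mathsf c_{n^{-1/d}}$.** Suppose $\xi<\xi_{\rm con}$, and use either construction with $m=2$. Set

$$L=\lceil2\log_2n\rceil,\qquad b=\lceil(200nL)^{1/d}\rceil^{-1},\qquad y_j=1+4L^2\{1-\cos(j\pi/L)\}\quad(-L<j\le L).$$

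Then $b\le t^{1/\alpha}$ for large $n$, $y_0=1$, and $1+8j^2\le y_j\le9L^2$.

For each cube, independently draw an index $J_x$ with $P(J_x=j)\propto y_j^{-2}$. Let $\mu_x=2nb^dy_{J_x}\le0.09L$ and $q_x=\mu_x/\sum_{x'}\mu_{x'}$. Use a Poisson sample of mean $\sum_x\mu_x\ge2n$, so that cube $x$ receives a Poisson number of observations with mean $\mu_x$. Under the first prior, $\vartheta_x=1$ exactly when $J_x$ is even. Under the second, the labels are reversed.

The sum $\sum_j(-1)^j\cos^l(j\pi/L)$ vanishes for $0\le l<L$, by orthogonality of the $2L$th roots of unity. Hence

$$E\{(-1)^{J_x}\mu_x^l\}=0\qquad(2\le l\le L+1).$$

Given the count and label of a cube, the law of its observations does not depend on $J_x$. By (S4), it does not depend on the label either when the count is at most one. The total variation distance for one cube is thus at most

$$\sum_{l\ge2}\frac{|E\{(-1)^{J_x}e^{-\mu_x}\mu_x^l\}|}{l!}\le\sum_{l>L}\frac{(0.18L)^l}{l!}\le2^{-L}.$$

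Here we expanded the exponential and used $l!\ge(l/e)^l$. The cubes are independent, so the total distance is at most $b^{-d}2^{-L}\to0$.

Since $\sum_{j\ne0}y_j^{-1}\le\pi^2/24$,

$$E\{y_{J_x}1(J_x\text{ even})\}/Ey_{J_x}>0.7 .$$

Also $Ey_{J_x}\ge1$ and $Ey_{J_x}^2\le2L$. By Chebyshev's inequality, with probability tending to one, $\bar\vartheta\ge2/3$ under the first prior and $\bar\vartheta\le1/3$ under the second.

Because $q_x\le L/n$, (S5) is $o_p(n^{-1/2})$. This gives a lower bound of order $\Gamma$ when $\Gamma\ge n^{-1/2}$. Otherwise the bound $(nt)^{-1/2}$ already dominates $\Gamma$. In the two constructions, $\Gamma$ is of order

$$t^{-2}(n\log n)^{-2\alpha/d}\qquad\text{and}\qquad t^{-1}(n\log n)^{-(\alpha+\beta)/d}.$$

Every entry of (7) is now accounted for, which proves (b). ∎

### S1.4 Proof of Theorem 2

Let $b_*=(nt)^{-1/D}\ge n^{-1/d}$, so that $\mathsf v_{b_*}=1$ at $N=n$. Direct calculation gives

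$$\begin{aligned}\sqrt{nt}\,\mathsf a_{b_*}^2&=\{t(nt)^{\alpha/D-1/4}\}^{-2},\\ \sqrt{nt}\,\mathsf a_{b_*}b_*^\gamma&=\{t(nt)^{(\alpha+\gamma)/D-1/2}\}^{-1},\\ \sqrt{nt}\,n_t/n&=\{t(nt)^{\alpha/(2D)}\}^{-D/\alpha}.\end{aligned} \tag{S8}$$

At $N=n$, each value in (S3) is a weighted geometric mean, with positive weights, of $(nt)^{-1/2}$ and $b_*^\sigma/t^k$.

**Part (a).** If $\xi<\xi_{\rm eff}$, then $\xi<\xi_{\rm con}$ and all three quantities in (S8) decay polynomially. Since $\mathsf a_{b_*}\le1$, every term in (5) is polynomially smaller than $(nt)^{-1/2}$.

With probability tending to one uniformly, $\hat\tau_0^+=\hat\tau_0$ and

$$\hat\delta-\delta=-\frac{(\hat\tau_1-\tau_1)-(1-\delta)(\hat\tau_0-\tau_0)}{\hat\tau_0}.$$

Consequently, for some $c>0$ and uniformly over $\mathcal P$,

$$\sqrt{nt}\,(\hat\delta-\delta-\mathbb P_n\varphi_P)=O_p(n^{-c}).$$

By (1), $t\,\mathbb P_n\varphi_P^2$ has variance at most $C/(nt)$. Together with (6) and Cauchy–Schwarz, this gives $t(\hat V-V_P)=O_p(n^{-c})$, after reducing $c$ if necessary.

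Since $|\varphi_P|\le C/t$, the Berry–Esseen bound for the standardized mean of $\varphi_P$ is $C(nt\cdot tV_P)^{-1/2}$. Any positive $\iota<\min(c,1-\xi)$ now gives the stated uniform normal limit.

**Part (b).** By (1), a uniformly efficient estimator has error $O_p\{(nt)^{-1/2}\}$ uniformly.

If $\xi_{\rm eff}<\xi<\xi_{\rm con}$, one quantity in (S8) grows polynomially. Then $R_2(n)$ or $n_t/n$ is polynomially larger than $(nt)^{-1/2}$, contradicting Theorem 1(b). If $\xi\ge\xi_{\rm con}$, (S7) with large $m$ gives the contradiction.

It remains to treat $\xi=\xi_{\rm eff}=0$, where $\alpha+\gamma=D/2$. The construction for $R_2(n)$ then has $b\asymp n^{-1/D}$ and separates $\delta$ by order $n^{-1/2}$. Let $P^*$ be its unperturbed law. Since $t$ is fixed, $\|\varphi_P-\varphi_{P^*}\|_\infty\to0$ uniformly over the perturbed laws. If $T_n$ were uniformly efficient, then

$$T_n-\mathbb P_n\varphi_{P^*}=\delta(P)-E_P\varphi_{P^*}+o_p(n^{-1/2})$$

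uniformly over those laws.

The term $E_P\varphi_{P^*}$ is linear in the cell coefficients $(\lambda,\lambda')$, with multipliers $o(b^D)$. By (S4), it has the same mean under both priors. Its prior standard deviation is $o(b^{D/2})=o(n^{-1/2})$.

The two priors therefore also separate $\delta(P)-E_P\varphi_{P^*}$ by order $n^{-1/2}$. By the testing bound (S6), no statistic estimates this quantity with error $o_p(n^{-1/2})$ uniformly, a contradiction.

Finally, $\xi_{\rm eff}>0$ exactly when $\alpha>D/4$ and $\alpha+\beta>D/2$. This gives the characterization for fixed $t$. ∎
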